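# Dynamic Programming for Approximately Maximin Control of Finite Deterministic Systems with Uncertain Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximin control of finite deterministic systems with non-negative uncertain losses, without assuming external additivity. Suppose that the system has $n$ state–time pairs and that the lower prevision is the lower envelope of $K$ linear previsions. For every fixed $\varepsilon>0$, we give a randomised Bellman recursion that runs in polynomial time and, with high probability, comes within a factor $O(\log^{2+\varepsilon}n\,\log 2K)$ of the least upper expected loss, from all states and times at once. This yields a randomised polynomial-time polylogarithmic approximation for min–max shortest paths with non-negative costs in arbitrary directed graphs. We also determine, to within a factor four, the worst-case price of imposing the principle of optimality. With at most $S$ states at each time and any coherent lower prevision, some state feedback loses at most a factor $4S$, and a factor $S$ can be unavoidable.

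*Key words:* optimal control, dynamic programming, lower previsions, maximinity, external additivity, robust shortest paths

## 1 Introduction to the Problem

Dynamic programming [1] solves a control problem backwards in time. For each state it keeps a table of paths to the end of the horizon. The table for an earlier state is found by putting one control in front of the paths already kept, and discarding most of the results.

De Cooman and Troffaes [2] asked when this procedure is sound if the gain is uncertain and the uncertainty is described by a coherent lower prevision [3]. They showed that it is sound for maximality and for E-admissibility. For *maximinity*, which ranks paths by their worst expected gain, they showed that Bellman's principle of optimality can fail. They recovered the principle under *external additivity*, which makes worst cases add up over time. This assumption typically fails when one unknown quantity affects the gains at several times.

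To see the difficulty, consider two scenarios, and two paths from some state with losses $\langle1,0\rangle$ and $\langle0,1\rangle$. They are equally good in the worst case. If we keep the first, and the only way into the state costs $\langle1,0\rangle$, we end with a worst-case loss of 2 where 1 was possible. Such a mistake can be repeated at every time step. We could avoid it by keeping all undominated paths, but there may be exponentially many of them.

This leads to two questions. How close to maximin can a Bellman recursion come with tables of polynomial size? And how much is lost by insisting on a state feedback, which obeys the principle of optimality by construction? We study both for finite systems with non-negative losses. Let $N$ be the horizon, $S$ the largest number of states at any time, and $n$ the number of state–time pairs.

Section 2 makes the questions precise. Section 3 develops a random pruning rule, which is our main tool. In Section 4 we apply it to lower envelopes of $K$ linear previsions. For fixed $\varepsilon>0$, the resulting recursion runs in polynomial time and, with high probability, loses only a factor
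$$O\big((\log n)^{1+\varepsilon}\,\log 2N\,\log 2K\big).$$
We also show there that every coherent lower prevision admits a feedback that loses at most a factor $4\min\{S,1+\log n\}$. Section 5 shows that this last bound is sharp up to a constant, and that a factor of order $\log K$ is unavoidable for Bellman recursions with polynomial tables.

Other authors have studied when backward induction is exact, for decision trees [4] and for robust Markov decision processes [5]. The closest quantitative work concerns the *min–max*, or *robust*, shortest path problem with $K$ cost scenarios. It is NP-hard for $K=2$ [6]. It has an approximation scheme for fixed $K$, and an easy $K$-approximation in general [7]. Under standard complexity assumptions, nearly logarithmic factors are unavoidable [8], and this lower bound has been raised to nearly $\log^2n$ [9].

Li, Xu and Zhang [10] achieve a factor $O(\log n\log K)$, but need quasi-polynomial time on general graphs; see also [11]. In polynomial time, the method of Bamas, Li and Rohwedder [12] gives $n^\varepsilon$ times a polylogarithmic factor. To our knowledge, no polylogarithmic factor was known in polynomial time, by a Bellman recursion or otherwise. Our pruning rule also gives a randomised polynomial-time counterpart, with a larger polylogarithmic factor, to the quasi-polynomial algorithm of Chekuri and Pál [13] for monotone submodular gains, in the case of finite-horizon systems.

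Several ingredients are borrowed. The multiplicative score in Section 4 comes from online routing [14]. Sampling in successively sparser tiers is familiar from skip lists [15] and distance oracles [16]. The ranks in the feedback construction are Ershov's register numbers [17]. The new step is Theorem 10, which shows that tables of polynomial size can follow *every* path of the system with only a small total amount of revision.

We first fix the notation. Logarithms are to base 2.

### 1.1 The System

We consider a system $x_{k+1}=f(x_k,u_k,k)$, $k=0,\dots,N-1$, with finitely many admissible states and controls. A *node* is a pair $v=(x,k)$ from which time $N$ can be reached admissibly. An admissible control that takes one node to another is an *arc*. Parallel arcs are allowed. There are $n$ nodes, at most $S$ of them at any one time. We assume that $N\ge1$ and that there is a node at time 0, so $n\ge N+1$.

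### 1.2 Paths

A *path* from $v$ is a sequence of consecutive arcs from $v$ to time $N$. The set of these paths is $\mathcal U(v)$. At time $N$ it contains only the empty path $\emptyset$. We write $e\oplus a$ for the arc $e$ followed by the path $a$. A *tail* of $a$ is any final segment of $a$, including $a$ and $\emptyset$.

A *feedback* selects one outgoing arc at each node before time $N$. It generates one path from every node.

### 1.3 The Loss Function

Each arc $e$ has a loss $C_e$, which is a gamble, or bounded real function, on a set $\Omega$ of states of the world. The gain is $-C_e$, and any terminal loss is included in the last arc. Unless stated otherwise, we assume that $C_e\ge0$. The loss $C(a)$ of a path is the sum of the losses of its arcs.

Uncertainty is described by a coherent lower prevision $\underline P$, with conjugate upper prevision $\overline P(X)=-\underline P(-X)$. Recall that $\overline P$ is monotone and subadditive. We call $\underline P$ *$K$-generated* if $\overline P=\max_{i\le K}P_i$ for linear previsions $P_1,\dots,P_K$. An example is the vacuous model $\overline P(X)=\max X$ on a set of $K$ elements. In statements about running time, the input is the list of nodes and arcs together with the numbers $P_i(C_e)$, taken to be rational.

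## 2 Maximinity and Bellman Recursions

### 2.1 $\underline P$-Maximinity

Maximising the lower expected gain amounts to minimising the upper expected loss. Put
$$\mu(v)=\min_{a\in\mathcal U(v)}\overline P(C(a)).$$

**Definition 1** *A path $a\in\mathcal U(v)$ is* $\rho$-maximin *if $\overline P(C(a))\le\rho\,\mu(v)$. A feedback is $\rho$-maximin if the path it generates from every node is.*

The $\underline P$-maximin paths of [2] are the 1-maximin paths whose gains are also point-wise undominated.

If $\Omega=\Omega_0\times\dots\times\Omega_{N-1}$, then $\underline P$ is *externally additive* when $\overline P(\sum_kX_k)=\sum_k\overline P(X_k)$ for all gambles $X_k$ that depend on $\omega_k$ only. The following elementary converse to [2, Theorem 19] shows that this condition cannot be weakened if the principle of optimality is to hold exactly.

**Proposition 2** *If $\underline P$ is not externally additive, there is a system, with losses at time $k$ depending on $\omega_k$ only, in which the unique 1-maximin path from some node has a tail that is not 1-maximin.*

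**PROOF.** Take gambles $X_k$ for which additivity fails. By adding constants we may assume $X_k\ge0$. For some $k\le N-2$, the gamble $Y=X_{k+1}+\dots+X_{N-1}$ and some number $y>0$ satisfy
$$\overline P(X_k+Y)-\overline P(X_k)<y<\overline P(Y).$$
Let a single arc with loss $X_k$ lead to a choice between two paths, with losses $Y$ and $y$. The first is strictly better when preceded by that arc, and strictly worse on its own. ∎

### 2.2 Bellman Recursions

We keep the form of Bellman's equation and leave the pruning rule free.

**Definition 3** *A* Bellman recursion *assigns to each node $v$ a table $\mathcal T(v)\subseteq\mathcal U(v)$, with $\mathcal T(v)=\{\emptyset\}$ at time $N$ and otherwise*
$$\mathcal T(v)\subseteq\bigcup_{e\colon v\to u}e\oplus\mathcal T(u).\tag{1}$$
*The tables at time $k$ may depend on $n$, $N$, $\underline P$, the system from time $k$ onwards, and random choices independent of the system.*

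The two most obvious recursions can be very poor. Greedy methods are known to fail in a similar way for vector-valued costs [11].

**Example 4** *Let $\underline P$ be vacuous on $\{1,\dots,N+1\}$, and let $I_\omega$ be the indicator of $\omega$. There are two states, 'in' and 'out'. Once out, the system stays out at no loss. When it is in with $h$ steps to go, staying costs $I_h$ and leaving costs $\frac h2I_{h+1}$. Staying throughout has upper expected loss 1.*

*Suppose we keep only the best candidate at each node. By induction, the path kept with $h$ steps to go leaves at once, because the other candidate has loss $I_h+\frac{h-1}2I_h$. The result has upper expected loss $N/2$. We get the same path if we replace each $C_e$ by the number $\overline P(C_e)$ and solve the resulting classical problem.*

In this example the path kept at each step has nothing in common with the one kept before. Its loss moves to a new scenario, which is exactly the one that the next arc will burden. We shall design tables in which such complete revisions are seldom needed.

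## 3 Random Pruning

In this section $G$ is any finite acyclic directed graph with $\nu$ nodes and a distinguished node $z$ without outgoing arcs. All paths end in $z$ and have at most $H$ arcs, where $H\ge1$. A *score* is a real function $F$ on paths such that
$$F(\emptyset)=0,\qquad F(e\oplus a)\ge F(a).$$
No additivity is assumed. Fix integers $B,L\ge2$ and $D\ge1$ with $B^D\ge4H$, and put
$$T=\big(BL(L+1)\big)^D,\qquad\Lambda=DLB+3.\tag{2}$$
Only paths with score below 1 will be stored.

### 3.1 Bands and Keys

**Definition 5** *Let $F(a)<1$ and $0\le j\le D$. The* $j$-band *of $a$ is $\beta_j(a)=\lfloor B^jF(a)\rfloor$. The* $j$-key *$\kappa_j(a)$ is the shortest tail of $a$ that has the same $j$-band as $a$.*

**Lemma 6** *For paths with score below 1, the following statements hold.*

(i) *$\kappa_0(a)=\emptyset$, and $F(a)-F(\kappa_j(a))<B^{-j}$.*

(ii) *If $\kappa_j(a)=\kappa_j(b)$, then $\kappa_i(a)=\kappa_i(b)$ for all $i\le j$.*

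(iii) *If $\beta_j(e\oplus a)=\beta_j(a)$, then $\kappa_j(e\oplus a)=\kappa_j(a)$.*

**PROOF.** Statements (i) and (iii) follow from the definition. For $i\le j$, the $j$-band determines the $i$-band. So $\kappa_j(a)$ has the same $i$-band as $a$, whence $\kappa_i(a)=\kappa_i(\kappa_j(a))$. This gives (ii). ∎

### 3.2 The Pruning Rule

Paths from a node $v$ are stored in *bins* $(v,s,t)$, where
$$s\in\{0,\dots,B^D-1\},\qquad t=(t_1,\dots,t_D)\in\{0,\dots,L\}^D.$$
All paths in this bin have $D$-band $s$, and therefore $j$-band $s_j:=\lfloor s/B^{D-j}\rfloor$. We call $t_j$ the *$j$-th tier* of the bin, and write $\mathbf 1_j$ for the $j$-th unit vector. A path may be stored in several bins.

For $1\le j\le D$, a $(j-1)$-key is *full* in a bin if the paths in the bin with that $(j-1)$-key have $L$ different $j$-keys. A path $b$ offered to a bin is refused in either of two cases:

(R1) the bin already holds a path with $D$-key $\kappa_D(b)$;

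(R2) for some $j$, the key $\kappa_{j-1}(b)$ is full and no path in the bin has $j$-key $\kappa_j(b)$.

Otherwise $b$ is stored. Nothing is ever removed.

For each $j\in\{1,\dots,D\}$, each path $c$ with $F(c)<1$, and each $\tau\in\{0,\dots,L\}$, let $\xi(j,c,\tau)\in\{0,1\}$ be an independent fair coin. A coin is tossed when it is first needed, and then remembered.

At $z$ we store only $\emptyset$, in the bin $(z,0,0)$. Every other node is treated after its successors, and its bins are filled in order of increasing $t_1+\dots+t_D$. The bin $(v,s,t)$ is offered the following paths, in a fixed lexicographic order.

*Extension.* All paths $e\oplus a$ with score below 1 and $D$-band $s$, where $e$ is an arc from $v$ to some $u$, and $a$ lies in a bin $(u,s',t')$ such that $s'\le s$ and, for every $j$,
$$t_j=\begin{cases}t'_j&\text{if }s_j=s'_j,\\0&\text{if }s_j>s'_j.\end{cases}\tag{3}$$

*Promotion.* For each $j$ with $t_j\ge1$, all paths $a$ in the bin $(v,s,t-\mathbf 1_j)$ for which $\xi(j,\kappa_j(a),t_j-1)=1$.

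Thus every one-arc extension of a stored path is offered to some bin, provided its score is below 1. Conversely, every non-empty stored path is a one-arc extension of a stored path.

The contents of a bin depend on many coins. The next lemma shows that they do not depend on the coins that promote paths out of that bin.

**Lemma 7** *Each bin holds at most $L^D$ paths, so at most $T$ paths are stored at any node. The contents of $(v,s,t)$ are a function of the coins indexed by*
$$\mathcal I(s,t)=\{(j,c,\tau)\colon\ \beta_j(c)<s_j,\ \text{ or }\ \beta_j(c)=s_j\text{ and }\tau<t_j\}.$$

**PROOF.** There is only one 0-key. By (R2), each $(j-1)$-key in a bin occurs with at most $L$ different $j$-keys. By (R1), each $D$-key occurs once. This gives the bound $L^D$, and each node has $B^D(L+1)^D$ bins.

For the second statement we use induction on the order in which the bins are filled. If $s'\le s$ and (3) holds, then $\mathcal I(s',t')\subseteq\mathcal I(s,t)$. So the offers by extension are determined by the stated coins. Next, $\mathcal I(s,t-\mathbf 1_j)\subseteq\mathcal I(s,t)$, and the coin used to promote $a$ has index $(j,\kappa_j(a),t_j-1)\in\mathcal I(s,t)$. So the offers by promotion are determined as well. The offers determine the contents. ∎

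We call a run *successful* if the following two conditions hold at its end.

(S1) Whenever a $(j-1)$-key is full in a bin $(v,s,t)$, at least one of the $L$ corresponding $j$-keys $c$ has $\xi(j,c,t_j)=1$.

(S2) Every bin with some tier equal to $L$ is empty.

**Lemma 8** *A run is successful with probability at least $1-2\nu DT\,2^{-L}$.*

**PROOF.** Fix a bin $(v,s,t)$ and an index $j$, and condition on the contents of the bin. Every $j$-key $c$ in it has $\beta_j(c)=s_j$. By Lemma 7, the coins $\xi(j,c,\tau)$ with $\tau\ge t_j$ are still independent and fair. Hence each full $(j-1)$-key violates (S1) with probability $2^{-L}$. There are at most $L^D$ such keys. Summing over bins and indices, (S1) fails with probability at most $\nu DT\,2^{-L}$.

For (S2), we make the following claim. If $a$ lies in a bin with $j$-th tier $t_j$, then $c=\kappa_j(a)$ occurs as a $j$-key in some bin with $j$-th tier 0, and $\xi(j,c,\tau)=1$ for all $\tau<t_j$. This is trivial if $t_j=0$. Otherwise we use induction on the order of filling. If $a$ arrived by extension, then (3) and Lemma 6(iii) show that neither the $j$-th tier nor the $j$-key changed. The same is true of a promotion in a coordinate other than $j$. A promotion in coordinate $j$ supplies the one additional coin required. This proves the claim.

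So if (S2) fails, then for some $j$ a bin with $j$-th tier 0 contains a $j$-key $c$ with $\xi(j,c,0)=\dots=\xi(j,c,L-1)=1$. Conditioning on the contents of each such bin as before, we find that this has probability at most $\nu DT\,2^{-L}$. ∎

### 3.3 A Substitute for the Principle of Optimality

A refused path always has a stored replacement. If the two have little in common, the replacement is found in a higher tier with a small index.

**Lemma 9** *In a successful run, let $b$ be offered to $(v,s,t)$. Then there are $t^*\ge t$ (coordinate-wise) and a path $a$ in $(v,s,t^*)$ such that $\kappa_{j-1}(a)=\kappa_{j-1}(b)$. Here $j$ is the least index with $t^*_j>t_j$, and $j=D+1$ if $t^*=t$.*

**PROOF.** The first offer to a bin is always accepted, so by (S2) all tiers of $t$ are below $L$. We use downward induction on $t_1+\dots+t_D$. If $b$ is stored, or refused by (R1), take $t^*=t$.

Otherwise $\kappa_{i-1}(b)$ is full for some $i$. By (S1), a path $b'$ in the bin with $\kappa_{i-1}(b')=\kappa_{i-1}(b)$ is offered to $(v,s,t+\mathbf 1_i)$. Apply the induction hypothesis to that offer, obtaining $t^*\ge t+\mathbf 1_i$, a path $a$, and an index $j'$ with $\kappa_{j'-1}(a)=\kappa_{j'-1}(b')$. The least index at which $t^*$ exceeds $t$ is $j=\min\{i,j'\}$. By Lemma 6(ii), the paths $a$, $b'$ and $b$ have the same $(j-1)$-key. ∎

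**Theorem 10 (Shadowing)** *In a successful run, the following holds for every path $q=e_\ell\oplus\dots\oplus e_1$. There are $m\le\ell$ and paths $a_0=\emptyset,a_1,\dots,a_m$, with $a_h$ stored at the initial node of $e_h$ for $h\ge1$, such that the extensions $b_h=e_h\oplus a_{h-1}$ satisfy:*

(i) *either $m=\ell$ or $F(b_{m+1})\ge1$;*

(ii) *$\sum_{h=1}^m|F(a_h)-F(b_h)|\le\frac14$;*

(iii) *for suitable common tails $d_h$ of $a_h$ and $b_h$,*
$$\sum_{h=1}^m\big[F(b_h)-F(a_{h-1})\big]+\sum_{h=1}^m\big[F(a_h)-F(d_h)\big]\le\Lambda-1.$$

**PROOF.** We construct each $a_h$ together with a bin that contains it, starting from $(z,0,0)$. Given $a_{h-1}$ and its bin, we stop if $h>\ell$ or $F(b_h)\ge1$. Otherwise $b_h$ is offered to the bin prescribed by (3). Lemma 9 then provides $a_h$, its bin, and an index $j$, which we call the *level* of step $h$. Put $d_h=\kappa_{j-1}(a_h)=\kappa_{j-1}(b_h)$.

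Statement (i) holds by construction. Since $a_h$ and $b_h$ have the same $D$-band, the sum in (ii) is at most $HB^{-D}\le\frac14$. It follows by telescoping that the first sum in (iii) is at most $F(a_m)+\frac14<\frac54$.

For the second sum, fix $j\le D$. The band $\beta_j(a_h)$ is non-decreasing in $h$ and takes at most $B^j$ values. While it is constant, the $j$-th tier cannot decrease, by (3) and Lemma 9. Each step of level $j$ raises this tier, which always lies between 0 and $L-1$. So there are at most $LB^j$ steps of level $j$. By Lemma 6(i), each contributes less than $B^{-(j-1)}$, so together they contribute at most $LB$. The steps of level $D+1$ contribute at most $HB^{-D}\le\frac14$. The left-hand side of (iii) is therefore at most $DLB+\frac32\le\Lambda-1$. ∎

### 3.4 Choice of the Parameters

Fix $0<\varepsilon\le1$. We shall apply the rule to graphs with $\nu\le n+1$ and $H=N+1\le n$. Take
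$$L=\lceil A\log n\rceil,\qquad B=\lceil L^\varepsilon\rceil,$$
where $A\ge2$ is a constant, and let $D$ be least with $B^D\ge4H$. Then $2\le B\le L$ and $D\le B^D\le4HL$. Moreover $L(L+1)\le2L^2\le B^{1+2/\varepsilon}$. By (2),
$$T\le(4HL)^{2+2/\varepsilon},\qquad\Lambda=O_\varepsilon\big((\log n)^{1+\varepsilon}\log2N\big).\tag{4}$$
The failure probability in Lemma 8 is at most $4n(4nL)^{3+2/\varepsilon}2^{-L}$. We choose $A$, depending only on $\varepsilon$, so large that this is at most $n^{-3}$ for all $n\ge2$.

## 4 Dynamic Programming

### 4.1 $\underline P$-Maximinity

We now choose a score that controls $K$ losses at once. Suppose each arc of $G$ carries numbers $y_1(e),\dots,y_K(e)\in[0,1]$, and let $y_i(a)=\sum_{e\in a}y_i(e)$. Put
$$\eta=\frac1{2\Lambda},\qquad p_i(a)=\frac1K\prod_{e\in a}\big(1+\eta\,y_i(e)\big),\qquad F(a)=\sum_{i=1}^Kp_i(a)-1.\tag{5}$$

**Lemma 11** *With the score (5), every stored path $a$ satisfies $y_i(a)\le2\Lambda\log(K+1)$ for all $i$. In a successful run, some path is stored at each node from which there is a path $q$ with $y_i(q)\le1$ for all $i$.*

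**PROOF.** A stored path has $\sum_ip_i(a)<2$, and each term is at least $1/K$. Since $2^x\le1+x$ on $[0,1]$, we get $2^{\eta y_i(a)}\le Kp_i(a)<K+1$. This proves the first statement.

For the second, apply Theorem 10 to $q$, and let $\bar p_i=\max_{0\le h\le m}p_i(a_h)$. As $d_h$ is a tail of $b_h$, we have $p_i(d_h)\le p_i(b_h)$, so
$$p_i(a_h)-p_i(a_{h-1})\le\big[p_i(b_h)-p_i(a_{h-1})\big]+\big[p_i(a_h)-p_i(d_h)\big].$$
Both brackets are non-negative. Hence $\bar p_i$ is at most $1/K$ plus the sum of these brackets over $h\le m$. Summing over $i$ and using Theorem 10(iii), we obtain $\sum_i\bar p_i\le\Lambda$.

Suppose that $m<\ell$. Then
$$\sum_{h=1}^{m+1}\big[F(b_h)-F(a_{h-1})\big]=\eta\sum_{i=1}^K\sum_{h=1}^{m+1}p_i(a_{h-1})\,y_i(e_h)\le\eta\sum_{i=1}^K\bar p_i\,y_i(q)\le\frac12.$$
With Theorem 10(ii), this gives $F(b_{m+1})\le\frac34$, contradicting Theorem 10(i). So $m=\ell$, and $a_\ell$ is stored at the initial node of $q$. ∎

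The lemma presupposes that we know the scale of the optimal loss. This scale varies from node to node, but each node needs to take part in only a few scales.

**Theorem 12 (Maximin Bellman Recursion)** *Fix $0<\varepsilon\le1$. For finite systems with non-negative losses and $K$-generated lower previsions, there is a randomised Bellman recursion with the following properties.*

(i) *Every table has $O_\varepsilon\big((N\log n)^{3+2/\varepsilon}\big)$ paths, and the running time is polynomial in the size of the input.*

(ii) *With probability at least $1-1/n$, every table contains a $\rho$-maximin path, where*
$$\rho=4\Lambda\log(K+1)+2=O_\varepsilon\big((\log n)^{1+\varepsilon}\,\log2N\,\log2K\big).$$

**PROOF.** Let $w=0$ at time $N$, and at earlier nodes let
$$w(v)=\min_{e\colon v\to u}\big[\overline P(C_e)+w(u)\big].$$
Fix a minimising arc at each node, and call the resulting paths *crude*. By subadditivity, the crude path from $v$ has upper expected loss at most $w(v)$. By monotonicity, each arc of a 1-maximin path from $v$ has $\overline P(C_e)\le\mu(v)$. So $\mu(v)\le w(v)\le N\mu(v)$.

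A *scale* is a number $\lambda=2^r$ with $r\in\mathbb Z$. At scale $\lambda$, call a node *cheap* if $w(v)\le\lambda$, and *active* if $\lambda<w(v)\le N\lambda$. Form a graph $G_\lambda$ on the cheap nodes, the active nodes and a new node $z$, as follows.

- A cheap node has a single outgoing arc. It leads to $z$ and has all $y_i$ equal to 0.
- An active node keeps those of its arcs $e$ that lead to cheap or active nodes and have $\overline P(C_e)\le\lambda$. For these, $y_i(e)=P_i(C_e)/\lambda$.

For every scale with an active node, run the pruning rule on $G_\lambda$, with the score (5) and the parameters of Section 3.4. A non-empty path of $G_\lambda$ becomes a path of the system when its last arc is replaced by the crude path from the cheap node concerned. Let $\mathcal T(v)$ consist of the crude path from $v$, together with the paths obtained in this way from those stored at $v$, over all scales at which $v$ is active.

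Removing the first arc of a member of $\mathcal T(v)$ leaves either a crude path or a path that comes from a bin at an active node. So (1) holds. The construction at $v$ uses only the part of the system that follows $v$, and so it is a Bellman recursion.

Each node is active at no more than $1+\log N$ scales. With (4), this gives the bound on the tables, and it shows that at most $n^2$ scales are used. At each scale, every entry of a bin is extended once along each incoming arc and promoted at most $D$ times. Scores, bands and keys require only arithmetic on rationals of polynomial length. This proves (i).

With probability at least $1-1/n$, the runs at all scales are successful. Assume this, and fix a node $v$. If $\mu(v)=0$, then $w(v)=0$ and the crude path is 1-maximin. Otherwise, choose the scale with $\mu(v)\le\lambda<2\mu(v)$. If $v$ is cheap at this scale, its crude path is 2-maximin.

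If $v$ is not cheap, it is active. Let $q$ be a 1-maximin path from $v$. Every arc of $q$ has $\overline P(C_e)\le\lambda$, and every node $u$ on $q$ has $w(u)\le N\mu(u)\le N\lambda$. The last node of $q$ is cheap. Follow $q$ to its first cheap node and then go to $z$. This gives a path of $G_\lambda$ with all $y_i$ at most 1. By Lemma 11, a path is stored at $v$, and the corresponding member $a$ of $\mathcal T(v)$ satisfies
$$\overline P(C(a))\le2\Lambda\log(K+1)\,\lambda+\lambda\le\rho\,\mu(v).\qquad∎$$

The size of the tables does not depend on $K$ or on the magnitudes of the losses. Nothing is assumed about how the losses at different times are related.

**Corollary 13** *Fix $0<\varepsilon\le1$. The min–max shortest path problem, on directed graphs with $\nu\ge2$ vertices and $K$ non-negative cost scenarios, has a randomised polynomial-time algorithm that achieves a factor $O_\varepsilon(\log^{2+\varepsilon}\nu\,\log2K)$ with probability at least $1-1/\nu$.*

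**PROOF.** Take the vertices as states, the edges as controls, and $N=\nu$. Add a loop of zero cost at the target, and make the target the only admissible final state. Apply Theorem 12 with the vacuous model on the scenarios, and take the best path in the table of the source at time 0. Deleting its cycles increases none of the costs. ∎

### 4.2 State Feedback

The best paths in different tables may prescribe different controls at a common node. We now reconcile them. Here $\underline P$ need not be $K$-generated.

**Theorem 14** *Consider a finite system with non-negative losses and any coherent lower prevision, and put $\sigma=\min\{S,1+\log n\}$. Given a $\rho$-maximin path from each node, a $4\sigma\rho$-maximin feedback can be constructed with polynomially many operations and evaluations of $\overline P$. In particular, a $4\sigma$-maximin feedback always exists.*

**PROOF.** Let $\mathcal Q$ consist of the given paths and all their tails. Let $q_v$ be a member of $\mathcal Q\cap\mathcal U(v)$ with least upper expected loss. Round this loss up to a power of two, and call the result $\lambda(v)$. If the loss is zero, put $\lambda(v)=0$. Then $\lambda(v)\le2\rho\,\mu(v)$.

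Going forwards in time, we give each node $v$ a *rank* and a *plan* $\pi_v\in\mathcal Q\cap\mathcal U(v)$ with $\overline P(C(\pi_v))\le\lambda(v)$. The feedback selects the first arc of the plan. If this arc leads to $u$, the rest of the plan belongs to $\mathcal Q$, so $\lambda(u)\le\lambda(v)$. In case of equality we call $v$ a *child* of $u$.

A node $u$ without children gets the plan $q_u$ and rank 1. Any other node chooses a child of greatest rank and inherits the rest of that child's plan. It also takes that child's rank, increased by one if another child has the same rank.

We claim that a node of rank $r$ has at least $2^{r-1}$ descendants, itself included, and that some $r$ of them belong to the same time. By induction it suffices to consider a node with two children of rank $r-1$. Their sets of descendants are disjoint, which gives the first assertion. Each set contains $r-1$ simultaneous nodes, and each occupies an interval of times ending at the time of the two children. At the later of the two times with $r-1$ simultaneous nodes, the other set therefore contributes at least one further node. This proves the claim. Hence all ranks are at most $\sigma$.

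Now follow the feedback from $v$. Begin a new piece of the path on entering any node that did not inherit its plan from the node just left. Each piece is an initial segment of the plan of its first node $u$, so its upper expected loss is at most $\lambda(u)$. Along the path, $\lambda$ does not increase. While $\lambda$ is constant, the rank does not decrease, and it increases whenever a new piece begins. So at most $\sigma$ pieces begin at each value of $\lambda$. By subadditivity, the upper expected loss of the whole path is at most
$$\sigma\lambda(v)\big(1+\tfrac12+\tfrac14+\cdots\big)\le4\sigma\rho\,\mu(v).\qquad∎$$

Together with Theorem 12, this gives the following result.

**Corollary 15** *Under the assumptions of Theorem 12, a feedback can be computed in randomised polynomial time that is $O_\varepsilon(\log^{3+\varepsilon}n\,\log2K)$-maximin with probability at least $1-1/n$.*

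### 4.3 Two Other Types of Optimality

The sign condition can be dropped if paths are judged by their regret. Let the arcs have arbitrary gain gambles $g_e$, and let $V_i(v)$ be the largest $P_i$-expected gain from $v$. The *regret* of a path $a\in\mathcal U(v)$ is $\max_i\big[V_i(v)-\sum_{e\in a}P_i(g_e)\big]$.

**Corollary 16** *For gains of arbitrary sign and a $K$-generated lower prevision, Theorem 12 holds with regret in place of upper expected loss.*

**PROOF.** The $V_i$ are found by $K$ classical backward recursions. For an arc $e\colon v\to u$, the number $V_i(v)-P_i(g_e)-V_i(u)$ is non-negative. Along a path $a$ from $v$, these numbers add up to $V_i(v)-\sum_{e\in a}P_i(g_e)$. Use them in place of $P_i(C_e)$. ∎

Since Theorem 10 does not require an additive score, it also covers known gains with diminishing returns. Let $J$ be a non-decreasing function on sets of arcs, with $J(\emptyset)=0$, that is *submodular*:
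$$J(E\cup E')+J(E\cap E')\le J(E)+J(E').$$
We identify a path with its set of arcs.

**Theorem 17** *Fix $0<\varepsilon\le1$ and a node $v$ of a finite system, and let $J^*=\max_{a\in\mathcal U(v)}J(a)$ for such a function $J$. With polynomially many operations and evaluations of $J$, one can find a path from $v$ whose gain, with probability at least $1-1/n$, is at least $J^*/(2\Lambda)$. Here $\Lambda=O_\varepsilon(\log^{2+\varepsilon}n)$.*

**PROOF.** Discard the nodes that cannot be reached from $v$, and merge the final nodes into $z$. Let $\gamma$ be the largest gain of a single remaining arc, so that $\gamma\le J^*\le N\gamma$. We may assume $\gamma>0$.

Run the pruning rule with $F=J/\lambda$ for each $\lambda=2^r\gamma$, $0\le r\le\log N$. Record a path from $v$ through an arc of gain $\gamma$. Also record every one-arc extension of a stored path, completed in any way to a path from $v$. Return the best path recorded.

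If $J^*<\Lambda\gamma$, the first path recorded suffices. Otherwise some $\lambda$ on the list satisfies $J^*/(2\Lambda)<\lambda\le J^*/\Lambda$. Assume that its run is successful, and apply Theorem 10 to an optimal path $q$. Let $E_h$ be the union of $a_0,b_1,a_1,\dots,b_h,a_h$. Submodularity and monotonicity give
$$J(E_{h-1}\cup b_h)-J(E_{h-1})\le J(b_h)-J(a_{h-1}),$$
$$J(E_h)-J(E_{h-1}\cup b_h)\le J(a_h)-J(d_h).$$
By Theorem 10(iii), $J(E_m)\le(\Lambda-1)\lambda<J^*$. So $E_m$ does not contain $q$, and hence $m<\ell$. By Theorem 10(i), the recorded extension $b_{m+1}$ has gain at least $\lambda$. ∎

## 5 Two Lower Bounds

The first construction shows that Theorem 14 is sharp up to a constant factor, in terms of both $S$ and $n$.

**Example 18** *Take a complete binary tree with $S$ levels, and let $\underline P$ be vacuous on its set $\Omega$ of leaves. At a tree vertex $x$, a control is a leaf $y$ of the subtree rooted at $x$. Its loss in $\omega$ is 1 if $x$ is the lowest common ancestor of $y$ and $\omega$, and 0 otherwise. Every control leads to the parent of $x$, or to the final state if $x$ is the root.*

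*Assign the times $0,\dots,2^S-2$ to the tree vertices in post-order, and insert waiting states of zero loss between each vertex and its parent. At the time of $x$, the waiting states belong to left siblings of $x$ or of its ancestors. So there are at most $S$ states at any time, and $n\le S2^S$.*

*From a leaf $y$, choosing $y$ throughout has loss 1 in every $\omega$. Now take any feedback. Descend from the root, always moving to the child whose subtree does not contain the leaf chosen by the feedback, and let $\omega$ be the leaf reached. Started at this leaf, the feedback loses 1 at each of $S$ tree vertices when $\omega$ obtains. So no feedback is $\rho$-maximin with $\rho<S$, and here $S\ge\frac12\log n$.*

The second construction adapts the halving argument for online load balancing [18]. It shows that even very large tables cannot give a constant factor.

**Proposition 19** *Let $r\ge1$, and let $\underline P$ be vacuous on a set of $K=4^r$ elements. Consider a Bellman recursion for systems with one state, two controls and horizon $K-2^r$, whose tables hold at most $(2r)^{-1}\exp\big(2^r/(8r^2)\big)$ paths. For some such system, with probability at least $\frac12$, the table at time 0 contains no $\rho$-maximin path with $\rho<\frac18\log K$.*

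**PROOF.** We build a random system backwards in time, in $r$ phases, starting from $A_0=\Omega$. In phase $j$, split $A_{j-1}$ into pairs by a fixed rule. For each pair $\{\omega,\omega'\}$, add one time step whose two controls have losses $I_\omega$ and $I_{\omega'}$. Then form $A_j$ by choosing one element of each pair, independently and uniformly. The horizon is $K-2^r$. The path that always burdens the element outside $A_j$ has upper expected loss 1.

Condition on $A_0,\dots,A_{j-1}$ and on the random choices of the recursion. This fixes the table at the end of phase $j$. For a path $a$ in it, the average of $C(a)$ over $A_j$ is a mean of at least $2^r$ independent variables with values in $[0,r]$. Its expectation is the average of $C(a)$ over $A_{j-1}$. By Hoeffding's inequality [19], a mean of $M$ such variables falls $\delta$ below its expectation with probability at most $\exp(-2M\delta^2/r^2)$. Take $\delta=\frac14$, and sum over the table and over the phases. With probability at least $\frac12$, no such fall occurs.

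Whatever controls are chosen, phase $j$ adds exactly $\frac12$ to the average loss over $A_{j-1}$. If no fall occurs, then (1) and induction show that every path in the table after phase $j$ has average loss at least $j/4$ over $A_j$. Every path in the table at time 0 then has upper expected loss at least $r/4=\frac18\log K$. By averaging, some fixed system has this property with probability at least $\frac12$. ∎

## 6 Conclusion

Without external additivity, maximinity does not satisfy the principle of optimality exactly. For finite deterministic systems with non-negative losses, however, the failure can be bounded. Some state feedback always comes within a factor $4\min\{S,1+\log n\}$ of maximin, and this is sharp up to a constant. When the lower prevision is given by $K$ linear previsions, a randomised Bellman recursion comes within a factor polylogarithmic in $n$ and $K$, in polynomial time.

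The pruning rule differs from the optimality criteria studied in [2] in that it looks at more than the gain gambles. It takes account of which paths share a tail, and it uses chance to decide which shared tails to protect. Theorem 10 holds for any score that increases under extension, which is why the same rule also handles regret and submodular gains.

We have not determined the best factor for Bellman recursions with polynomial tables: a gap of about $\log^{2+\varepsilon}n$ remains between Theorem 12 and Proposition 19. Our factor is also larger than the one attainable in quasi-polynomial time [10], and the polynomial that bounds our tables has a high degree. Finally, the proofs use the fact that a control sequence determines a single path, so they do not cover uncertain dynamics.
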